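# Limits to optimal monotone multiple testing and design beyond two hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

For two hypotheses, Heller, Krieger and Rosset found the most powerful weakly monotone procedure with strong family-wise error control by thresholding a score. We prove limits on extending their solution. We consider independent $p$-values, non-randomized procedures, a fixed level $\alpha\le 1/4$, and power averaged over a finitely supported prior that is given as input.

For three hypotheses with uniform scale alternatives, computing the optimal power exactly is NP-hard, even for an exchangeable prior. If monotonicity is relaxed to rejecting only $p$-values at most $\alpha$, the same problem is a linear program. For $K$ normal means, with $K$ part of the input, it is NP-hard to tell whether the optimal average power is at least 0.99 or at most 0.01.

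We also find a sharp limit for sample size calculations. Suppose at most $d=\sqrt K$ null hypotheses are false, each with standardized effect at least one, and allow an arbitrarily small fixed loss of power. Weighted Bonferroni then needs at most $(2+o(1))\log d$ more observations per hypothesis than the optimal monotone procedure. Guaranteeing any constant smaller than 2 is NP-hard.

## 1 Introduction

A trial with several hypotheses is planned by choosing a testing procedure and a sample size together. The procedure must control the family-wise error rate (FWER) at all parameter values, and should have high power in the scenarios that the investigators find plausible. This is an optimization problem, and solving it well means recruiting fewer patients. Three approaches to it have been studied.

The oldest approach optimizes the weights of a Bonferroni procedure (Spjøtvoll, 1972; Roeder and Wasserman, 2009; Dobriban et al., 2015). This is easy for any number $K$ of hypotheses, but each decision uses only one $p$-value.

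A second approach optimizes over all procedures by linear programming (Rosenblum et al., 2014; Rosset et al., 2022). Dubey and Huo (2026) give an algorithm for general $K$ under an exchangeable product alternative. The solutions can withdraw a rejection when the evidence becomes stronger.

A third approach excludes this behavior by requiring *weak monotonicity*. Heller, Krieger and Rosset (2023), henceforth HKR, solved this problem for $K=2$. They showed that, for non-increasing densities and unbounded alternatives, it has the same solution as the *marginally nominal* problem, whose only restriction is that no $p$-value above $\alpha$ is rejected. They left $K>2$ open. Karmakar et al. (2025) reduced the general problem to closed testing, optimized the test of the global null given the other local tests, and proposed a heuristic for the rest. Li and Dong (2026) treated minimax regret for two correlated statistics. To our knowledge, no published result says whether the monotone optimum can be computed or approximated efficiently for $K>2$.

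We show that, for general priors, the exact solution does not extend even to $K=3$ unless P = NP. We also show that for large $K$ the oldest approach already has the best sample size guarantee available in polynomial time, in the sense of Theorem 5.1.

In § 2 we set up the problem. In § 3 we treat $K=3$, where the two problems of HKR differ both in value and in complexity. In § 4 we bound the advantage of monotone procedures over weighted Bonferroni for normal means, and prove that the optimal power is hard to approximate. In § 5 we turn to sample sizes, and § 6 discusses the scope of the results.

### 1.1 Motivating example: a trial with related populations

Suppose a treatment is tested in $K$ disjoint populations, and a graph records which populations are related. Planning scenario $v$ postulates a moderate effect in population $v$, very large effects in its neighbors, and no effect elsewhere. It is tempting to test $H_v$ at a generous level whenever the data display the pattern of scenario $v$.

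A weakly monotone procedure must keep that level when the other populations also show very large effects. Now suppose the true nulls form an independent set of the graph, and all other effects are very large. Every one of these nulls is then tested at its generous level, so the levels must be corrected for the size of the set. Monotonicity thus ties the multiplicity correction to independent sets. Sections 4 and 5 make this precise.

## 2 The elements of the problem

Given the parameter, the $p$-values $p_1,\dots,p_K\in(0,1]$ are independent. We use two models. Both have monotone likelihood ratios and arbitrarily strong alternatives.

* **Uniform scale model.** Here $p_i$ is uniform on $(0,u_i]$, with $u\in(0,1]^K$, and $H_i$ states that $u_i=1$. Every non-increasing density on $(0,1]$ is a mixture of these densities.
* **Normal means model.** Here $p_i=1-\Phi(Z_i)$, with $Z_i\sim N(\sqrt n\,\theta_i,1)$ and $\theta\in\mathbb R^K$, and $H_i$ states that $\theta_i\le0$. The sample size per hypothesis, $n$, is treated as a real number. Our sign convention is opposite to that of HKR.

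A procedure is a measurable map $D:(0,1]^K\to\{0,1\}^K$, where $D_i=1$ means that $H_i$ is rejected. As in HKR, procedures are not randomized.

### 2.1 The power objective

A prior is a finite list of parameter vectors and their probabilities, all rational and written in binary. Let $h_i$ indicate that $H_i$ is false. The average power is

$$\Pi(D)=\frac{\mathbb E\sum_i h_iD_i}{\mathbb E\sum_i h_i},$$

where the expectations are over the prior and the data, and the denominator is assumed positive. This is the objective $\Pi_{total}$ of HKR, normalized to lie in $[0,1]$.

### 2.2 The constraints and the restrictions on the decision rule

Fix a rational $\alpha\in(0,1/4]$. A procedure is *valid* if its FWER is at most $\alpha$ at every parameter of the model, whether or not that parameter is in the support of the prior. We compare three classes of valid procedures:

* $\mathcal N$, the marginally nominal procedures, for which $D_i(p)=0$ whenever $p_i>\alpha$;
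* $\mathcal M$, the weakly monotone procedures, for which every $D_i$ is non-increasing in every coordinate;
* $\mathcal B$, the weighted Bonferroni procedures $D_i=\mathbb I(p_i\le\alpha_i)$, with $\sum_i\alpha_i\le\alpha$.

For $D\in\mathcal M$ and $i\in S\subseteq[K]=\{1,\dots,K\}$, let $D_i^S(p_S)$ be the limit of $D_i(p)$ as the $p$-values outside $S$ decrease to zero. Make the hypotheses outside $S$ false, with effects tending to infinity. Monotone convergence gives

$$\mathbb P\Big(\max_{i\in S}D_i^S(p_S)=1\Big)\le\alpha\qquad\text{for independent uniform }p_S. \tag{2.1}$$

This observation is due to HKR for $|S|=1$; for general $S$ see Proposition 2.1 of Karmakar et al. (2025). The case $|S|=1$ gives $\mathcal M\subseteq\mathcal N$.

### 2.3 Formulation as a computational problem

Write $\Pi_{\mathcal B}\le\Pi_{\mathcal M}\le\Pi_{\mathcal N}$ for the suprema of $\Pi$ over the three classes. In the normal model we display their dependence on $n$. The input to an algorithm is the prior, and running time is measured in the length of its description.

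For $K=2$ in the uniform scale model, the algorithm of HKR computes $\Pi_{\mathcal M}=\Pi_{\mathcal N}$ exactly in polynomial time. Their score is a non-increasing step function on polynomially many rectangles. One retains a region of area $\alpha$ on which it is largest, breaking ties in favor of small $p_1$.

## 3 The case of $K=3$ hypotheses

This section uses the uniform scale model.

### 3.1 The marginally nominal problem

The linear programming approach of Rosenblum et al. (2014) and Rosset et al. (2022) can be made exact here.

**Proposition 3.1.** *For every fixed $K$, the value $\Pi_{\mathcal N}$ and a procedure attaining it can be computed in polynomial time.*

*Proof.* Divide each axis at $0$, $\alpha$, $1$ and all coordinates of the support points of the prior. For each resulting cell and each $A\subseteq[K]$, introduce a variable for the fraction of the cell on which the rejected set is $A$. The objective and the marginally nominal restriction are linear in these variables. So are the necessary constraints

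$$\mathbb P_u\Big(\max_{i\in S}D_i=1\Big)\le\alpha \tag{3.1}$$

for nonempty $S$ and grid points $u\in(0,1]^K$ with $u_i=1$ on $S$. This gives a linear program of polynomial size.

We show that every feasible solution is realized by a valid procedure. Let $\xi(p)$ be the sum, modulo one, of the relative positions of the $p_i$ within their grid intervals. In each cell, divide the range of $\xi$ among the sets $A$ in the prescribed proportions.

If some $u_i=1$, then $\xi$ is uniform conditionally on the cell. Hence the left side of (3.1) minus $\alpha$, multiplied by $\prod_j u_j$, is the integral over $\prod_j(0,u_j]$ of a fixed function that is constant on cells. This integral is affine in each $u_j$ between consecutive grid values, and it is non-positive at the grid points. So (3.1) holds for every $u$ with $u_i=1$ on $S$. ∎

### 3.2 The weakly monotone problem

**Theorem 3.1.** *For $K=3$, it is NP-hard to decide whether $\Pi_{\mathcal M}$ is at least a given rational number. This holds even for exchangeable priors under which all three null hypotheses are false.*

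The prior will force each pairwise rejection region to be a staircase, apart from some corner cells. Monotonicity and the interaction of the three regions will then force each corner cell to be used entirely or not at all.

*Proof.* We reduce from PARTITION, which is NP-complete (Karp, 1972). Its input consists of positive integers $b_1,\dots,b_m$ with sum $B$, and it asks whether a subset of them sums to $B/2$. We write $|\cdot|$ for length or area.

*Step 1: the prior.* Put $c=3\alpha/4$ and $\gamma=\alpha/\{4(B+m)\}$. Divide $(c,\alpha]$ into consecutive intervals $I_r=(x_{r-1},x_r]$, $r=1,\dots,2m$, of length $\gamma b_r$ for $r\le m$ and $\gamma$ for $r>m$. Let $\bar x_r$ be the midpoint of $I_r$, and write $r'=2m+1-r$.

The *corner cells* are $Q_r=I_r\times I_{r'}$. Their union $Q$ has area $2\gamma^2B$. The *core* is

$$R_0=\big((0,c]\times(0,L]\big)\ \cup\ \big((0,L]\times(0,c]\big)\ \cup\bigcup_{r+l\le 2m}I_r\times I_l,$$

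where $L$ is chosen so that $|R_0|=\alpha-\gamma^2B$. Explicitly, $L=(\alpha+c^2-t)/(2c)$, where $t=\gamma^2B+\sum_{r+l\le2m}|I_r||I_l|\le\alpha^2/16$. Thus $L$ is rational and $2/3\le L<1$.

Let $a(p)$ be the weighted sum of the indicators of the following boxes:

1. the cube $(0,\alpha]^3$, with weight $1$;
2. for each $j$, the box on which $p_j\le L$ and the other two coordinates are at most $c$, with weight $2/c$;
3. for each $r$ and each pair $i<j$ with third index $k$, the box $\{p_i\le x_r,\ p_j\le x_{r'},\ p_k\le c\}$, with weight $w_r=(1-\bar x_r-\bar x_{r'})/(2c)$.

Note that $2cw_r\ge1-2\alpha+\gamma\ge 1/2+\gamma$. The prior gives the upper corner of each box a probability proportional to the weight of the box times its volume. It is exchangeable, all its coordinates are below one, and

$$\Pi(D)=\frac{J(D)}{3\int a},\qquad J(D)=\int a\,(D_1+D_2+D_3).$$

*Step 2: an upper bound.* Let $D\in\mathcal M$. Let $R_{ij}$ be the set of $(p_i,p_j)$ at which $D_i^{\{i,j\}}$ or $D_j^{\{i,j\}}$ equals one, and let $f_{ij}$ be its indicator. By (2.1), $|R_{ij}|\le\alpha$, and for $\{i,j,k\}=\{1,2,3\}$,

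$$D_i(p)\le\mathbb I(p_i\le\alpha)\,f_{ij}(p_i,p_j)\,f_{ik}(p_i,p_k).$$

Give a point of the unit square rank 2 if it lies in $R_0$, rank 1 if it lies in $Q$, and rank 0 otherwise. Let $\tau(x,y,z)$ be $1$, $1/2$ or $0$ according as the rank of $(x,y)$ is smaller than, equal to or larger than that of $(x,z)$. We use the following bounds on the three kinds of boxes:

1. $D_i\le\tau(p_i,p_j,p_k)f_{ij}+\tau(p_i,p_k,p_j)f_{ik}$ for each $i$, which holds because the two coefficients sum to one;
2. $D_i\le f_{ij}$, $D_k\le f_{kj}$ and $D_j\le\mathbb I(p_j\le\alpha)$;
3. $D_i\le f_{ij}$, $D_j\le f_{ij}$ and $D_k\le1$.

Put $\bar\tau(x,y)=\int_0^\alpha\tau(x,y,z)\,dz$ on $(0,\alpha]^2$, and $\bar\tau=0$ elsewhere. Integrating the bounds gives

$$J(D)\le v_0+\sum_{i<j}\int_{R_{ij}}\sigma, \tag{3.2}$$

where $v_0=6c\alpha+3c\sum_rw_rx_rx_{r'}$ and

$$\begin{aligned}\sigma(x,y)={}&\bar\tau(x,y)+\bar\tau(y,x)+2\,\mathbb I(x\le c,\,y\le L)+2\,\mathbb I(x\le L,\,y\le c)\\&+2c\sum_r w_r\,\mathbb I(x\le x_r,\,y\le x_{r'}).\end{aligned}$$

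On $Q_r$ the first two terms equal $\bar x_{r'}$ and $\bar x_r$, and the only other nonzero term is $2cw_r$. Hence $\sigma=1$ on $Q$. At a point of $R_0$, either a term equal to 2 or at least two terms of the sum are present, so $\sigma\ge1+\gamma$. Elsewhere $\sigma\le2\alpha\le1-\gamma$. Consequently, for any $R$ with $|R|\le\alpha$,

$$\begin{aligned}\alpha+\int_{R_0}(\sigma-1)-\int_R\sigma&\ \ge\ \alpha-|R|+\gamma|R_0\setminus R|+\gamma|R\setminus(R_0\cup Q)|\\&\ \ge\ \gamma\,\big|\,|R\cap Q|-\gamma^2B\,\big|.\end{aligned} \tag{3.3}$$

In particular, $J(D)\le v:=v_0+3\alpha+3\int_{R_0}(\sigma-1)$. The prior and $v$ are computable in polynomial time.

*Step 3: a partition attains the bound.* For $A\subseteq[m]$, let $R=R_0\cup\bigcup_{r\in A}(Q_r\cup Q_{r'})$. This is a symmetric lower set. Let $\Omega$ be the union of the boxes. It is a lower set of volume at most $\alpha^3+3c^2\le\alpha$. Define the weakly monotone procedure

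$$D_i(p)=\mathbb I\big(p_i\le\alpha,\ (p_i,p_j)\in R,\ (p_i,p_k)\in R,\ p\in\Omega\big). \tag{3.4}$$

With one, two or three true nulls, its FWER is at most $\alpha$, $|R|$ or $\alpha$, respectively.

If every $f_{ij}$ is replaced by the indicator of $R$, all the bounds on the boxes are equalities for (3.4). For boxes of the second and third kinds, this follows from the two strips in $R_0$. On the cube, the product of two indicators equals the indicator at the point of lower rank. If the ranks are equal, so are the indicators, because $p_i$ determines at most one corner cell.

If $\sum_{r\in A}b_r=B/2$, then $|R|=\alpha$. So (3.4) is valid and $J(D)=v$.

*Step 4: a nearly optimal procedure yields a partition.* Let $D\in\mathcal M$, and put $\Delta=v-J(D)$ and $\delta=2\Delta/\gamma^3$. Let $e_{ij}(r)$ be the average of $f_{ij}$ over $p_i\in I_r$, $p_j\in I_{r'}$.

On the set $\{p_i\in I_r,\ p_j,p_k\in I_{r'}\}$, the cube bound for $D_i$ has slack at least

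$$\tfrac12(f_{ij}+f_{ik})-f_{ij}f_{ik}=\tfrac12|f_{ij}-f_{ik}|.$$

This set has volume at least $\gamma^3$. Therefore, for independent uniform $X,X'$ on $I_r$ and $Y,Y',Z$ on $I_{r'}$,

$$\mathbb P\{f_{ij}(X,Y)\ne f_{ik}(X,Z)\}\le\delta. \tag{3.5}$$

Applying (3.5) twice shows that $f_{ij}(X,Y)\ne f_{ij}(X,Y')$ with probability at most $2\delta$. Interchanging $(i,r)$ with $(j,r')$ gives the same bound for $f_{ij}(X,Y')\ne f_{ij}(X',Y')$. Since $f_{ij}(X,Y)$ and $f_{ij}(X',Y')$ are independent,

$$2e_{ij}(r)\{1-e_{ij}(r)\}\le4\delta.$$

So $e_{12}(r)$ is within $4\delta$ of some $\hat e_r\in\{0,1\}$. Also, by (3.5), each $\approx$ in the chain

$$e_{12}(r)\approx e_{13}(r)=e_{31}(r')\approx e_{32}(r')=e_{23}(r)\approx e_{21}(r)=e_{12}(r')$$

has error at most $\delta$. Thus $|e_{12}(r)+e_{12}(r')-2\hat e_r|\le11\delta$.

We have $|R_{12}\cap Q|=\gamma^2\sum_{r\le m}b_r\{e_{12}(r)+e_{12}(r')\}$. By (3.2) and (3.3), this area is within $\Delta/\gamma$ of $\gamma^2B$. It follows that

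$$\Big|2\sum_{r\le m}\hat e_rb_r-B\Big|\le11\delta B+\frac{\Delta}{\gamma^3}\le\frac{23B\Delta}{\gamma^3}.$$

If there is no partition, the left side is at least one, so every $D\in\mathcal M$ has $J(D)\le v-\gamma^3/(23B)$. Hence $\Pi_{\mathcal M}\ge v/(3\int a)$ if and only if a partition exists. ∎

**Remark 3.1.** The equality $\Pi_{\mathcal M}=\Pi_{\mathcal N}$ of HKR fails at $K=3$. Take any instance without a partition, such as $m=b_1=1$. Average the cell fractions of the two procedures (3.4) with $A=\emptyset$ and $A=[m]$. The two areas $|R|$ average to $\alpha$, so the result is feasible for the program in Proposition 3.1, and it has $J=v$. Hence $\Pi_{\mathcal N}>\Pi_{\mathcal M}$.

## 4 The case of many normal means

Let $z(a)=\Phi^{-1}(1-a)$. The power of the level $a$ test at mean $\mu>0$ is $\psi_\mu(a)=\Phi(\mu-z(a))$, which is increasing and concave in $a$. We shall use the fact that $z(a)^2\sim2\log(1/a)$ as $a\to0$.

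From now on, every effect in the support of the prior is either $0$ or at least $1$. In particular, $\Pi_{\mathcal M}(n)$ and $\Pi_{\mathcal B}(n)$ are non-decreasing in $n$.

### 4.1 A bound on the gain over weighted Bonferroni

For $D\in\mathcal M$ and $i\in S$, let $\ell_i(S)=\mathbb P(D_i^S=1)$ under independent uniform $p$-values. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Let $D\in\mathcal M$.*

1. *If $i\in T\subseteq S$, then $\ell_i(T)\ge\ell_i(S)$.*
2. *For every $S$, $\sum_{i\in S}\ell_i(S)\le4\alpha$.*
3. *If $i\in S$, $\theta_i>0$, and $\theta_j=0$ for all $j\in S\setminus\{i\}$, then $\mathbb P_\theta(D_i=1)\le\psi_{\sqrt n\theta_i}(\ell_i(S))$.*

**Theorem 4.1.** *Suppose every support point of the prior has at most $d$ nonzero effects, each at least one. For all $K$, $n>0$ and $\varepsilon\in(0,1/2)$,*

$$\Pi_{\mathcal B}(n')\ge\Pi_{\mathcal M}(n)-\varepsilon,\qquad\text{where }\ \sqrt{n'}=\sqrt{n+2\log(11d)}+2z(\varepsilon).$$

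*Proof.* Fix $D\in\mathcal M$. Let $a_i$ be the maximum of $\ell_i(S)$ over sets $S\ni i$ that omit at most $d-1$ indices, and let $S_i$ attain it.

Form a random set $S$ by including each index independently with probability $1/d$. The event $i\in S\subseteq S_i$ has probability at least $d^{-1}(1-1/d)^{d-1}\ge1/(ed)$, and on this event $\ell_i(S)\ge a_i$. Taking expectations in Lemma 4.1(2) gives $\sum_ia_i\le4e\alpha d$. So the levels $\alpha_i=a_i/(11d)$ define a member of $\mathcal B$.

Consider a support point $\theta$ and a false $H_i$ that $D$ rejects with probability at least $\varepsilon$. Put $\mu=\sqrt n\,\theta_i$. Apply Lemma 4.1(3) to the set consisting of $i$ and the true nulls. It gives $z(a_i)\le\mu+z(\varepsilon)$. Since $e^{y^2/2}\{1-\Phi(y)\}$ is decreasing in $y$,

$$z(\alpha_i)\le\sqrt{(\mu+z(\varepsilon))^2+2\log(11d)}\le\sqrt{\mu^2+2\log(11d)}+z(\varepsilon)\le\sqrt{n'}\,\theta_i-z(\varepsilon).$$

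At sample size $n'$, the Bonferroni procedure therefore rejects $H_i$ with probability at least $1-\varepsilon$. For the remaining false nulls, $D$ has power below $\varepsilon$. In either case the loss is at most $\varepsilon$. ∎

### 4.2 Priors described by scenarios

Consider a uniform prior on $K$ scenarios. In scenario $s$ the false nulls form a set $C_s$. A subset $T_s\subseteq C_s$ of *targets* has effect exactly one. We call $(s,i)$ a *target pair* if $i\in T_s$.

A family of target pairs is an *induced matching* if $i'\notin C_s$ for any two distinct members $(s,i)$ and $(s',i')$. Induced matchings give both upper and lower bounds on the power of monotone procedures.

**Lemma 4.2.** *Suppose the $P$ target pairs can be partitioned into $M<P$ induced matchings. For every $D\in\mathcal M$, the probability of rejecting $H_i$ in scenario $s$, averaged over the target pairs $(s,i)$, is at most $\psi_{\sqrt n}(M/P)$.*

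*Proof.* Let $S$ be the set of hypotheses in one matching, and let $(s,i)$ belong to that matching. In scenario $s$, all hypotheses in $S\setminus\{i\}$ have effect zero. So the rejection probability is at most $\psi_{\sqrt n}(\ell_i(S))$. The levels $\ell_i(S)$ sum to at most $4\alpha\le1$ within each matching. Jensen's inequality completes the proof. ∎

**Lemma 4.3.** *Suppose no induced matching has more than $\nu$ members, and put $r=\lceil2\log_2K\rceil$. The procedure*

$$D_i=\mathbb I\Big(p_i\le a,\ \text{ and }\max_{j\in C_s}p_j\le\tfrac12\text{ for some }s\text{ with }i\in T_s\Big) \tag{4.1}$$

*is weakly monotone, and its FWER is at most $1/K+2r\nu a$ at every $\theta\in\mathbb R^K$.*

*Proof.* Monotonicity is clear. Fix $\theta$, and call $s$ *live* if $C_s$ contains at most $r$ true nulls. The probability that some scenario that is not live satisfies $\max_{j\in C_s}p_j\le1/2$ is at most $K2^{-r}\le1/K$.

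Let $U$ be the set of true nulls that are targets of live scenarios. Choose such a scenario $s_i$ for each $i\in U$, and join $i$ to the other members of $C_{s_i}\cap U$. The resulting graph has at most $(r-1)|U|$ edges. By Turán's theorem it has an independent set of size at least $|U|/(2r)$. The corresponding pairs $(s_i,i)$ form an induced matching, so $|U|\le2r\nu$. A union bound over $U$ gives the result. ∎

### 4.3 The optimal power is hard to approximate

We use three published results.

* **(F1)** For each fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $q$-vertex graphs with chromatic number at most $q^\eta$ from those with no independent set larger than $q^\eta$. This is the gap of Feige and Kilian (1998), derandomized by Zuckerman (2007). Their arguments use the fractional chromatic number, which is within a factor $1+\log q$ of the chromatic number.
* **(F2)** For each fixed rational $\delta\in(0,1)$, one can construct in polynomial time a graph on $K$ vertices, with maximum degree $K^{1-\delta+o(1)}$, in which any two disjoint sets of at least $K^\delta$ vertices are joined by an edge (Wigderson and Zuckerman, 1999).
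* **(F3)** One can construct in time polynomial in $N$ a subset of $\{0,\dots,N-1\}$, of size $N^{1-o(1)}$, in which $a'+a''=2a$ implies $a'=a''=a$ (Behrend, 1946).

The passage from (F3) to induced matchings is due to Ruzsa and Szemerédi (1978). Chalermsook et al. (2013) thinned a hard graph by a disperser to prove hardness for induced matchings, and we use (F2) in a similar way. We need both devices because average power concerns a typical false null. Almost all false nulls must therefore be targets, unlike in § 1.1.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/2)$. Consider uniform priors on $K=d^2$ vectors in $\{0,1\}^K$, each with at most $d$ nonzero coordinates. It is NP-hard to distinguish between*

$$\text{(a) }\ \Pi_{\mathcal M}\big((2+\varepsilon)\log d\big)\ge1-\varepsilon\qquad\text{and}\qquad\text{(b) }\ \Pi_{\mathcal M}\big((4-\varepsilon)\log d\big)\le\varepsilon.$$

*This remains true for priors that also satisfy*

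$$\Pi_{\mathcal N}\big((2+\varepsilon)\log d\big)\ge1-\varepsilon\qquad\text{and}\qquad\Pi_{\mathcal B}\big((4-\varepsilon)\log d\big)\le\varepsilon.$$

*Proof.* Fix a rational $\eta\in(0,\varepsilon/10)$ and put $k=\lceil1/\eta\rceil$. Let $G$ be a graph as in (F1), with vertex set $V$ of size $q$. Graphs of bounded size can be handled directly, so all limits below are taken as $q\to\infty$.

*Step 1: the prior.* Put $d=q^k$, so that $q\le d^\eta$. Index both the hypotheses and the scenarios by $V^k\times\mathbb Z_d$, and call the first component the *block*. Two distinct blocks *clash* if their entries at the first position where they differ are adjacent in $G$.

By (F3), choose a progression-free $A\subseteq\{0,\dots,\lfloor d/2\rfloor-1\}$ of size $d^{1-o(1)}$. It is also progression-free modulo $d$. Let $X$ be the graph of (F2) on $V^k\times\mathbb Z_d$, with $K^\delta=d^{1+\eta}$. For $s=(v,y)$, define

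$$T_s=\{(v,y+a):a\in A\},$$

$$C_s=T_s\cup\{j:\ j\text{ is adjacent to }s\text{ in }X\text{, and its block clashes with }v\}.$$

Scenario $s$ has effect one on $C_s$ and zero elsewhere. The construction takes polynomial time. Moreover,

$$|C_s\setminus T_s|\le d^{1-\eta+o(1)}=o(|A|).$$

Thus $|C_s|\le d$, and the average power of any procedure differs by $o(1)$ from its average over the target pairs.

*Step 2: a small chromatic number implies (b).* Color $G$ properly with at most $q^\eta$ colors, and color the blocks coordinatewise. There are at most $d^\eta$ color classes of blocks, and blocks in the same class do not clash. For a class $I$ and $x\in\mathbb Z_d$, consider the family

$$\big\{\big((v,x+a),\,(v,x+2a)\big):\ v\in I,\ a\in A\big\}.$$

These families partition the target pairs.

Each family is an induced matching. Pairs from different blocks cannot conflict, because their blocks do not clash. Within a block, $(v,x+2a)\in C_{(v,x+a')}$ requires $2a=a'+a''$ for some $a''\in A$, and hence $a=a'$.

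Lemma 4.2 therefore applies with $M\le d^{1+\eta}$ and $P=d^{3-o(1)}$. We obtain $z(M/P)^2\ge(4-2\eta-o(1))\log d$. At $n=(4-\varepsilon)\log d$, it follows that $\psi_{\sqrt n}(M/P)\to0$.

*Step 3: small independent sets imply (a).* Fix an induced matching. Its scenarios are distinct, its hypotheses are distinct, and each of its pairs lies in a single block. Let $\nu_h$ be the largest number of its pairs whose blocks share a prefix of length $k-h$. Clearly $\nu_0\le d$.

For $h\ge1$, take the pairs with a given prefix of length $k-h$, and group them by the next entry of their block. Call an entry *heavy* if its group has at least $d^{1+\eta}$ pairs.

Two heavy entries cannot be adjacent in $G$. Otherwise, by (F2), an edge of $X$ would join a scenario $s$ from one group to a hypothesis $i'$ from the other. Their blocks would clash, giving $i'\in C_s$.

There are therefore at most $q^\eta$ heavy entries, and

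$$\nu_h\le q\,d^{1+\eta}+q^\eta\nu_{h-1}.$$

The size of the matching is thus at most

$$\nu_k\le q^{\eta k}\big(d+kq\,d^{1+\eta}\big)\le(k+1)\,d^{1+3\eta}.$$

By Lemma 4.3, procedure (4.1) with level $a=d^{-1-4\eta}$ has FWER $o(1)$, so it is valid for large $q$.

Take $n=(2+\varepsilon)\log d$. In scenario $s$, the probability that some $j\in C_s$ has $p_j>1/2$ is at most $de^{-n/2}=d^{-\varepsilon/2}$. Also $z(a)^2=(2+8\eta+o(1))\log d$, so $\psi_{\sqrt n}(a)\to1$. The average power tends to one.

*Step 4: the other two classes.* Each hypothesis is a target in exactly $|A|$ scenarios. Concavity gives $\Pi_{\mathcal B}(n)\le\psi_{\sqrt n}(\alpha/K)+o(1)$, which tends to zero at $n=(4-\varepsilon)\log d$. Appendix B gives an explicit marginally nominal procedure with the stated power for every $G$. ∎

**Remark 4.1.** Two choices of $G$ give examples that need no complexity assumption. For the complete graph, a weakly monotone procedure needs only about half the sample size of the best weighted Bonferroni procedure, and the coefficient 2 of $\log d$ in Theorem 4.1 is attained. For the graph with no edges, imposing monotonicity reduces the optimal power from nearly one to nearly zero.

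## 5 Optimal design

Let $n_{\mathcal M}(\beta)=\inf\{n:\Pi_{\mathcal M}(n)\ge\beta\}$ be the optimal sample size for average power $\beta$. The bounds of § 4 identify how closely it can be approached in polynomial time.

**Theorem 5.1.** *Fix $0<\varepsilon<\beta<1$ and $\kappa>0$. Consider priors on $K=d^2$ normal means whose support points have at most $d$ nonzero effects, each at least one. The task is to find $n'$ such that*

$$n_{\mathcal M}(\beta-\varepsilon)\ \le\ n'\ \le\ n_{\mathcal M}(\beta)+\kappa\log d.$$

1. *If $\kappa>2$, a polynomial-time algorithm solves the task for all sufficiently large $d$. It also returns a weighted Bonferroni procedure with power at least $\beta-\varepsilon$ at $n'$.*
2. *If $\kappa<2$, the task is NP-hard.*

*Proof.* Unweighted Bonferroni shows that $n_{\mathcal M}(\beta)=O(\log d)$. By Theorem 4.1, there is then an integer

$$n\le n_{\mathcal M}(\beta)+2\log d+O(\sqrt{\log d})$$

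with $\Pi_{\mathcal B}(n)\ge\beta-\varepsilon/2$.

The power of a weighted Bonferroni procedure is a sum of increasing concave functions of the individual $\alpha_i$, each vanishing at zero. Put $N=\lceil4K/\varepsilon\rceil$. Multiplying the levels by $1-K/N$ and rounding up to multiples of $\alpha/N$ preserves the constraint and loses at most $\varepsilon/4$ in power.

Dynamic programming over these multiples, with $\psi$ evaluated to sufficient accuracy, finds levels and a lower bound on their power that is within $\varepsilon/2$ of $\Pi_{\mathcal B}(n)$. Do this for $n=1,2,\dots$, and stop when the lower bound reaches $\beta-\varepsilon$. This proves part 1.

For part 2, apply Theorem 4.2 with a tolerance $\varepsilon'<\min\{\beta-\varepsilon,\ 1-\beta,\ (2-\kappa)/2\}$. In case (a), any solution satisfies $n'\le(2+\varepsilon'+\kappa)\log d$. In case (b), it satisfies $n'\ge(4-\varepsilon')\log d$. These ranges are disjoint. ∎

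A more demanding design asks that almost no false null be missed. Let $W(n)$ be the infimum over $\mathcal M$ of $\mathbb E\sum_ih_i(1-D_i)$. Minimizing this expectation is equivalent to maximizing $\Pi$, so only the design target changes. For this target, no constant factor can be guaranteed.

**Theorem 5.2.** *Fix $\varepsilon\in(0,1/2)$. For priors on $K$ normal means with two nonzero effect sizes, it is NP-hard to distinguish*

$$W(\varepsilon\log K)\le\varepsilon\qquad\text{from}\qquad W\big((2-\varepsilon)\log K\big)\ge1-\varepsilon.$$

*In particular, it is NP-hard to approximate $\inf\{n:W(n)\le1/2\}$ within any constant factor.*

*Proof.* Take a graph from (F1) with $K$ vertices and $\eta<\varepsilon/5$. Use the scenarios of § 1.1, with effect one at $v$, effect $\lceil3/\sqrt\varepsilon\rceil$ at its neighbors, and $T_v=\{v\}$. Induced matchings correspond exactly to independent sets.

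Suppose the chromatic number is at most $K^\eta$. By Lemma 4.2, the target is rejected with probability at most $\psi_{\sqrt n}(K^{\eta-1})$. This tends to zero at $n=(2-\varepsilon)\log K$.

Suppose instead that all independent sets have size at most $K^\eta$. Reject $H_i$ if $p_i\le\alpha/(2K)$, or if (4.1) rejects it with $a=K^{-2\eta}$. By Lemma 4.3, this procedure belongs to $\mathcal M$ for large $K$.

At $n=\varepsilon\log K$, the statistics of the neighbors have mean at least $3\sqrt{\log K}$. The expected number of neighbors whose $p$-value exceeds $\alpha/(2K)$ is at most $K^{1-(3-\sqrt2)^2/2+o(1)}\to0$. Since $z(a)^2=(4\eta+o(1))\log K$, the target is also rejected with probability tending to one. ∎

## 6 Discussion

For two hypotheses, weak monotonicity reduces the design problem to a single Neyman–Pearson calculation. With more hypotheses it becomes a source of difficulty. For the priors in Theorem 3.1, the marginally nominal problem can be solved exactly. For those in Theorem 4.2, an explicit marginally nominal procedure is nearly optimal. In both cases the monotone problem is NP-hard. This supports the use of heuristics such as that of Karmakar et al. (2025), while limiting the guarantees that can be proved for them over general priors.

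Our hardness results concern the worst case over priors. Theorem 3.1 relies on a small gap and does not exclude accurate numerical approximation for $K=3$. We do not know whether it has an analogue for three normal means. Theorems 4.2, 5.1 and 5.2 have large gaps, but they let $K$ grow and use priors under which the states of the hypotheses are dependent. They do not cover the two-group model with independent states, or randomized procedures.

## Appendix A. Proof of Lemma 4.1

Monotonicity gives $D_i^T(p_T)\ge D_i^S(p_S)$ for $i\in T\subseteq S$, which proves part 1.

For part 2, let the $p$-values be independent and uniform, and put $V_S=\sum_{i\in S}D_i^S$. Fix $k\ge1$. Independently of the data, assign each index in $S$ uniformly at random to one of $k$ classes $S_1,\dots,S_k$.

If $V_S\ge k$, the first $k$ indices with $D_i^S=1$ fall in distinct classes with probability $k!/k^k$. When they do, $V_{S_j}\ge1$ for every $j$. Given the assignment, these $k$ events depend on disjoint sets of $p$-values, and each has probability at most $\alpha$ by (2.1). Hence

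$$\mathbb P(V_S\ge k)\le\frac{k^k}{k!}\,\alpha^k\le\alpha\,(e\alpha)^{k-1}.$$

Summing over $k$ gives $\sum_{i\in S}\ell_i(S)=\mathbb EV_S\le\alpha/(1-e\alpha)\le4\alpha$.

For part 3, note that $D_i\le D_i^S$. When the other means in $S$ are zero, $D_i^S$ is a test of $\theta_i=0$ of size $\ell_i(S)$. The Neyman–Pearson lemma bounds its power by $\psi_{\sqrt n\theta_i}(\ell_i(S))$. ∎

## Appendix B. The marginally nominal procedure in Theorem 4.2

Let $E=\{j:p_j\le d^{-1-4\eta}\}$. Say that $s$ *fits* if $|E\triangle T_s|\le|A|/4$. Reject the hypotheses in $E\cap T_s$ for every $s$ that fits. For large $d$, no $p$-value above $\alpha$ is rejected.

We first show that $|T_s\triangle T_{s'}|\ge|A|$ for $s\ne s'$. This is clear for different blocks. For $y\neq0$ in $\mathbb Z_d$, the sets $\{a\in A:a+y\in A\}$ and $\{a\in A:a-y\in A\}$ have equal size, and they are disjoint because $A$ is progression-free. So two distinct translates of $A$ share at most $|A|/2$ elements, as required.

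Fix any $\theta\in\mathbb R^K$ and put $m_s=\mathbb E_\theta|E\triangle T_s|$. The triangle inequality gives $m_s+m_{s'}\ge|A|$ for $s\ne s'$, so at most one scenario has $m_s<|A|/2$. Each $|E\triangle T_s|$ is a sum of independent indicators. By Chernoff's bound, every other scenario fits with probability at most $e^{-|A|/16}$. The FWER is therefore at most

$$Ke^{-|A|/16}+|A|\,d^{-1-4\eta}=o(1),$$

uniformly in $\theta$.

In scenario $s$ with $n=(2+\varepsilon)\log d$, each target belongs to $E$ with probability $1-o(1)$. Hence

$$m_s\le o(|A|)+|C_s\setminus T_s|+Kd^{-1-4\eta}=o(|A|).$$

By Markov's inequality, $s$ fits with probability tending to one. The average power therefore tends to one. ∎
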